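\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bB}{\hat\beta^{\mathrm{B}}}
\newcommand{\bT}{\hat\beta^{\mathrm{BT}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Rates for Deconfounding in\\ Perturbed Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden confounding adds a perturbation to the sparse coefficient vector of a linear model. Spectral deconfounding recovers the sparse part at the Lasso rate if this perturbation is very small in Euclidean norm. We determine which perturbations can be removed by any method. For every convex class of perturbations that is invariant under permutations and sign changes, we find the minimax error, up to constants given the design and up to logarithmic factors under Gaussian sampling. The cost of a perturbation is a sorted $\ell_1$-norm, and one estimator attains the rate for all classes at once. The known Euclidean condition is sharp for Euclidean balls and far too strong in general. In particular, a confounder can be removed in polynomial time once it affects about $n/(s\log p)$ of the $p$ predictors, including cases where the Lasso fails after every spectral transformation. Among $\ell_r$-balls with $r>1$, the Trim transform is rate optimal for $r\ge2$. For $r<2$, under the planted clique hypothesis, no polynomial-time method is.
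\end{abstract}

\section{Introduction}

High-dimensional regression is often used to find the few predictors that act on a response. With observational data this use is threatened by hidden variables, such as ancestry or batch in a genomic study, which act on both sides of the regression. \'Cevid, B\"uhlmann and Meinshausen (2020), from here on CBM, observed that linear confounding replaces the $s$-sparse coefficient $\beta$ by $\beta+b$. They proposed to shrink the large singular values of the design before running the Lasso. With $n$ observations, $p$ predictors and noise level $\sigma$, they obtain the usual Lasso rate if
\begin{equation}\label{cbm}
\norm{b}_2^2=O(\sigma^2 s\log p/p)
\end{equation}
and the transformed design satisfies a compatibility condition. They derive \eqref{cbm} from the assumption that each confounder acts on a fixed fraction of all predictors.

This leaves open how much confounding can be removed at all. Condition \eqref{cbm} becomes stricter whenever an irrelevant predictor is recorded. It also excludes a confounder that acts on many predictors but on a small share of them. Is that a limit of the problem or of the method?

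We answer the question for every symmetric convex class $K$ of perturbations. Let $b_1^*\ge\dots\ge b_p^*$ be the ordered absolute entries of $b$. For a typical design with $p\ge2n$ and $s\log(ep/s)\le cn$, the minimax $\ell_2$-error for $\beta$ is of the order
\begin{equation}\label{rate}
\sigma\sqrt{\frac{s\log(ep/s)}{n}}
+\sup_{b\in K}\Big(\sum_{j\le s}b_j^{*2}\Big)^{1/2}
+\sup_{b\in K}\sum_{j\le p}b_j^*\sqrt{\frac{\log(ep/(j\vee n))}{n}} .
\end{equation}
The first term is the error without confounding. The second is the part of $b$ that cannot be told apart from a sparse signal with any amount of data. The third is the cost of confounding in a finite sample. The formula is the same for independent predictors and for predictors driven by hidden factors of any number and strength, provided their variances stay bounded.

\subsection{Relation to earlier work and contribution}

Spectral deconfounding is closely related to the Lava estimator (Chernozhukov et al., 2017). It has been extended to confidence intervals (Guo et al., 2022), additive models (Scheidegger et al., 2023), nonlinear parametric models (Wang and Shah, 2025) and boosting (Nava et al., 2026). Several of these papers allow weaker confounders than CBM. To our knowledge, however, the strength they require always grows as a power of $p$, and none gives a minimax lower bound for the perturbed model.

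The closest results concern a single coefficient that is chosen in advance. Building on Donoho (1994), Armstrong et al.\ (2020) find the optimal linear estimator of such a coefficient when the others lie in a norm ball, and they derive rates for $\ell_r$-balls. Weights that balance the other predictors also underlie the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), whose limits were studied by Cai and Guo (2017). If such methods are applied coordinate by coordinate, the bias is multiplied by $\sqrt s$. Formula \eqref{rate} has no such factor, although the support of $\beta$ is unknown. The estimator that attains it is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020). Its norm is a truncated version of the Slope norm (Bogdan et al., 2015; Bellec et al., 2018). Neykov (2026) studies the different problem in which the whole parameter lies in a symmetric convex body.

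Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated consistently when the design covariance is unknown and $p\ge n^{1+c}$; see also Kong and Valiant (2018). Our lower bound under random sampling reflects the same phenomenon. Its proof is different, using decay of correlations along a chain of weak factors, and it loses only logarithms. Xie and Huang (2026) give low-degree evidence, and a reduction from sparse canonical correlation analysis, for computational barriers in testing linear functionals of a sparse coefficient vector. Our reduction starts from planted clique, as in Berthet and Rigollet (2013). It uses Gaussianization and rotation ideas from Ma and Wu (2015) and Brennan and Bresler (2020).

Our main contribution is the minimax rate \eqref{rate}, given in Theorems \ref{main} and \ref{iid}. We also give a polynomial-time estimator (Theorem \ref{poly}) that removes confounders acting on an unknown, small share of the predictors. Finally, we locate the Trim transform of CBM within this theory. Its compatibility condition holds for general Gaussian designs, and among $\ell_r$-balls with $r>1$ it is optimal exactly where, under the planted clique hypothesis, an efficient method can be (Corollary \ref{balls}).

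\section{The models}

\subsection{Confounding model}

Following CBM, let
\begin{equation}\label{conf}
Y=X\beta+H\delta+\nu,\qquad X=H\Gamma+E .
\end{equation}
Only $X\in\R^{n\times p}$ and $Y\in\R^n$ are observed. The matrix $H\in\R^{n\times q}$ is standard Gaussian, $E$ has i.i.d.\ $N(0,\Sigma_E)$ rows, $\nu\sim N(0,\sigma_\nu^2I)$, and the three are independent. The vector $\beta$ has at most $s$ nonzero entries. If $w\in\R^p$ satisfies $\Gamma w=\delta$, then
\begin{equation}\label{proxy}
H\delta=Xw-Ew .
\end{equation}
So the confounding effect is close to a linear function of $X$ when $\norm{w}_2$ is small.

\subsection{Perturbed linear model}

Our main results concern the model
\begin{equation}\label{pert}
Y=X(\beta+b)+\epsilon ,
\end{equation}
where $\beta$ is $s$-sparse and $\epsilon$ is independent of $X$, with i.i.d.\ centered Gaussian entries of variance at most $\sigma^2$. We fix $\kappa\in(0,1/3]$ and assume the following about the design.
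\begin{itemize}
\item[\textbf{(D)}] $X=M+\kappa G$, where $G$ is standard Gaussian, $M$ is independent of $G$, and the columns of $M$ satisfy $\max_j\norm{M_j}_2\le2\sqrt n$ with probability tending to one.
\end{itemize}
The matrix $M$ is otherwise arbitrary. It may depend nonlinearly on hidden variables and have dependent rows. When $\log p\le n/4$, (D) covers i.i.d.\ $N(0,\Sigma)$ rows for every $\Sigma$ in
\[
\mathcal S=\{\Sigma:\ \Sigma\succeq\kappa^2I,\ \max\nolimits_j\Sigma_{jj}\le1\}.
\]
The largest eigenvalue of such a $\Sigma$ can be of order $p$.

\subsection{Classes of perturbations}

A \emph{symmetric class} is a nonempty compact convex set $K\subset\R^p$ that is invariant under permutations and sign changes of the coordinates. Such a class restricts the size and spread of a perturbation without saying which predictors it affects. Examples are $\ell_r$-balls and their sums and intersections.

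For $a\in\{1,2\}$, the conditional minimax error $\Risk_a(K\mid X)$ is the infimum of the $\rho$ for which some estimator satisfies
\[
\P\big(\norm{\hat\beta-\beta}_a>\rho\mid X\big)\le1/4
\]
for all $s$-sparse $\beta$, all $b\in K$ and all noise levels up to $\sigma$. Here the least favorable $b$ may depend on the design. The unconditional minimax error $\Risk(K)$ excludes this. It is defined in the same way with $a=2$, except that the probability is also over i.i.d.\ $N(0,\Sigma)$ rows and the bound must hold for all $\Sigma\in\mathcal S$.

We write $\norm{x}_{s,a}=(\sum_{j\le s}x_j^{*a})^{1/a}$ and
\[
\norm{x}_\omega=\sum_{j=1}^p\omega_jx_j^*,\qquad \omega_j=\sqrt{\frac{\log(ep/(j\vee n))}{n}} .
\]
This is a norm because the weights are nonincreasing. Its dual is denoted by $\norm{\cdot}_\omega^\circ$. We also put
\[
\psi=\sqrt{s\log(ep/s)/n},\qquad \mu=\sqrt{\log p/n}.
\]

\section{Methodology}

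\subsection{The balancing estimator}

For each set of $4s$ coordinates, take a $1/2$-net of the unit vectors supported on it, with at most $5^{4s}$ points. Let $\mathcal V$ be the union of these nets. For $v\in\mathcal V$ choose weights
\[
z_v\in\argmin_{z\in\R^n}\ \max\big\{\sqrt n\norm{z}_2,\ \norm{X^Tz-v}_\omega^\circ\big\},
\]
and define
\begin{equation}\label{bal}
\bB\in\argmin_{\norm{x}_0\le2s}\ \max_{v\in\mathcal V}\,|z_v^T(Y-Xx)| .
\end{equation}
The estimator uses $s$, but not $\sigma$, $\kappa$ or any information about $b$. Its running time is exponential in $s$.

\subsection{The balanced Trim estimator}

Let $X=U\,\mathrm{diag}(d_i)V^T$ with $d_1\ge\dots\ge d_n$. A spectral transformation is a matrix $F=U\,\mathrm{diag}(\tilde d_i/d_i)U^T$, and we write $\tilde X=FX$. The Trim transform takes $\tilde d_i=\min(d_i,\tau)$ with $\tau=d_{\lfloor n/2\rfloor}$. Unless stated otherwise, $F$ is the Trim transform. Our polynomial-time estimator has three steps.
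\begin{enumerate}
\item Compute the estimator of CBM with $\lambda=32\sigma\mu$:
\begin{equation}\label{lasso}
\hat\theta\in\argmin_\theta\big\{n^{-1}\norm{F(Y-X\theta)}_2^2+\lambda\norm{\theta}_1\big\}.
\end{equation}
\item If $s\mu>1$, put $Z=0$. Otherwise minimize $A$, to within an additive error of $1$, over $A\ge0$, $Z\in\R^{n\times p}$ and symmetric $R\in\R^{p\times p}$ subject to
\begin{equation}\label{sdp}
\norm{Z^TX-I}_{\max}\le A\mu,\qquad nZ^TF^{-2}Z\preceq AI+R,\qquad \norm{R}_{\max}\le A\mu .
\end{equation}
\item Obtain $\bT$ by keeping the $s$ entries of $\check\theta=\hat\theta+Z^T(Y-X\hat\theta)$ that are largest in absolute value.
\end{enumerate}
Here $\norm{\cdot}_{\max}$ is the largest absolute entry. By a Schur complement, \eqref{sdp} is a semidefinite program. The first constraint is that of Javanmard and Montanari (2014). The other two bound sparse eigenvalues as in d'Aspremont et al.\ (2007). They ensure that the correction in step 3 does not bring back the confounding that $F$ has removed.

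\subsection{Some intuition}

For a sparse direction $v$, the statistic $z^TY$ estimates $v^T(\beta+b)$. The perturbation adds $(X^Tz-v)^Tb$ to its bias. Spectral methods control the Euclidean norm of the imbalance $X^Tz-v$. That norm is of order $\sqrt{p/n}$, which gives the bias $\sqrt{p/n}\norm{b}_2$ and hence condition \eqref{cbm}.

Good weights can also make the imbalance flat, with $j$-th largest entry of order $\omega_j$. The bias is then of order $\norm{b}_\omega$. Since $\sum_j\log(ep/j)\le2p$,
\begin{equation}\label{compare}
n^{-1/2}\norm{b}_1\le\norm{b}_\omega\le\min\big\{\omega_1\norm{b}_1,\ \sqrt{2p/n}\,\norm{b}_2\big\}.
\end{equation}
If $b$ is spread over $k$ coordinates, the gain is a factor $\sqrt{p/k}$, up to a logarithm.

\section{Theoretical Results}

\subsection{Conventions}

Throughout, $p\ge2n$, $n$ is large and $\psi\le c_0$ for a sufficiently small constant $c_0$. This implies $s\vee\log p\le c_0^2n$ and $\sqrt s\,\omega_1\le\psi$. Constants $c,C,c_0,C_1,\dots$ are positive and depend only on $\kappa$, and $c,C$ may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. All proofs are in the appendix.

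\subsection{Main result for the perturbed linear model}

For $a\in\{1,2\}$ define
\[
\Psi_a(b)=s^{1/a-1/2}\big(\sigma\psi+\norm{b}_\omega\big)+\norm{b}_{s,a},\qquad \Psi_a(K)=\sup_{b\in K}\Psi_a(b).
\]

\begin{theorem}\label{main}
Consider model \eqref{pert} under (D), and let $a\in\{1,2\}$.
\begin{itemize}
\item[(i)] W.h.p.\ $(X,\epsilon)$ is such that, simultaneously for all $s$-sparse $\beta$ and all $b\in\R^p$,
\[
\norm{\bB-\beta}_a\le C\,\Psi_a(b).
\]
\item[(ii)] W.h.p.\ $X$ is such that, simultaneously for all symmetric classes $K$,
\[
c\,\Psi_a(K)\le\Risk_a(K\mid X)\le C\,\Psi_a(K).
\]
\end{itemize}
\end{theorem}

Thus a symmetric class can be removed at no cost in the $\ell_2$-rate if and only if both $\norm{b}_\omega$ and $\norm{b}_{s,2}$ are $O(\sigma\psi)$ on it.

For the Euclidean ball of radius $\rho$, the minimax $\ell_1$-error is of order $\sqrt s(\sigma\psi+\rho\sqrt{p/n})$. So \eqref{cbm} is the weakest possible condition on $\norm{b}_2$ alone. Other classes can be much larger. If $p\ge n^{1+c}$, it is enough that
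\[
\norm{b}_1=O(\sigma\sqrt s)\quad\text{and}\quad\norm{b}_\infty=O(\sigma\mu).
\]
This allows $\norm{b}_2^2$ of order $\sigma^2\sqrt{s\log p/n}$, so the perturbation may be much longer than the estimation error.

The next theorem shows that, up to logarithms, the lower bound does not rely on letting $b$ depend on the design.

\begin{theorem}\label{iid}
Let $p\ge Cn\log^5n$ and let $K$ be a symmetric class with $\sup_K\norm{b}_1\le\sigma\sqrt n$. Then
\[
c\Big(\sigma\psi+\sup_{b\in K}\norm{b}_{s,2}+\sup_{b\in K}\frac{\norm{b}_1}{\sqrt n\,\log^5n}\Big)\le\Risk(K)\le C\,\Psi_2(K).
\]
\end{theorem}

By \eqref{compare}, the two sides differ by a factor of at most $C\sqrt{\log p}\,\log^5n$. A class that violates the assumption on $\norm{b}_1$ contains a scaled copy that meets it with equality. Its error is therefore at least $c\sigma/\log^5n$.

\subsection{Estimation in polynomial time}

\begin{theorem}\label{poly}
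Consider model \eqref{pert} under (D), with $s\log p\le n$. W.h.p.\ $(X,\epsilon)$ is such that the following holds for all $s$-sparse $\beta$ and all $b=b'+b''$. If $t_1=\mu\norm{b'}_1$ and $t_2=\sqrt{p/n}\norm{b''}_2$ are at most $\sigma$, then
\[
\norm{\bT-\beta}_2\le C\Big(\sigma\sqrt s\,\mu+\norm{b'}_{s,2}+\min\{\sqrt s\,t_1,\sqrt{\sigma t_1}\}+t_2\Big).
\]
When $b'=0$, the same bound holds for the estimator $\hat\theta$ in \eqref{lasso}.
\end{theorem}

The estimator does not need to know the decomposition of $b$. Since it is $s$-sparse, its $\ell_1$-error is at most $\sqrt{2s}$ times its $\ell_2$-error.

\subsection{Consequences for the confounding model}

\begin{corollary}\label{local}
Consider model \eqref{conf} with $\Sigma_E\succeq\kappa^2I$, $\lambda_{\max}(\Sigma_E)=O(1)$ and predictors of variance at most $1$.
\begin{itemize}
\item[(i)] For any number of confounders and any $w$ with $\Gamma w=\delta$,
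\[
\norm{\bB-\beta}_2=O_p\big(\sigma_\nu\psi+\norm{w}_2+\norm{w}_\omega\big).
\]
\item[(ii)] Suppose that, for some unknown set $T$ of $k\to\infty$ predictors, the $q$-th singular value of $\Gamma_T\in\R^{q\times k}$ is at least of order $\sqrt k$. Let $s\log p=o(n)$ and $\sigma^2=\sigma_\nu^2+\norm{\delta}_2^2$. Then
\[
\norm{\bT-\beta}_2=O_p\Big(\sigma\sqrt{\frac{s\log p}{n}}+\frac{\sigma}{\sqrt k}\Big).
\]
\item[(iii)] For $k<p$, there are two models as in (ii), with $\sigma\asymp1$ and the same law of $(X,Y)$, whose vectors $\beta$ are $1/(2\sqrt k)$ apart.
\end{itemize}
\end{corollary}

Assumption (A1) of CBM is the case $k=p$ of (ii). The corollary shows that the Lasso rate is attainable exactly when $k\gtrsim n/(s\log p)$. The share $k/p$ plays no role. This cannot be obtained by a better analysis of spectral transformations, as the next result shows.

\begin{proposition}\label{fail}
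In model \eqref{conf} let $p=n^5$, $q=1$, $\Sigma_E=I$, $\beta=e_1$, $\delta=-1$ and $\sigma_\nu=1$. Let $\Gamma_j=1$ for $j\le n$ and $\Gamma_j=0$ otherwise. Let $F\ne0$ be any spectral transformation whose $\tilde d_i$ are functions of $(d_1,\dots,d_n)$. With probability at least $1/21-o(1)$, every solution of \eqref{lasso}, for every $\lambda\ge0$, has $\norm{\hat\theta-\beta}_1\ge c/\log p$.
\end{proposition}

This covers Trim, Lava, the Puffer transform, PCA adjustment and the plain Lasso. In the same example, with $X$ halved to meet our normalization, $\bT$ has $\ell_1$-error $O_p(\sqrt{\log p/n})$.

\subsection{Validity of the design conditions}

Theorems \ref{main} and \ref{poly} use the design only through the following properties.

\begin{lemma}\label{design}
Under (D), w.h.p.\ $\max_j\norm{X_j}_2\le4\sqrt n$ and:
\begin{itemize}
\item[(a)] $\norm{x}_2\le C_1(n^{-1/2}\norm{Xx}_2+\norm{x}_\omega)$ for all $x\in\R^p$;
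\item[(b)] $(X^Tz)_j^*\ge c_1\sqrt n\,\omega_j\norm{z}_2$ for all $z\in\R^n$ and $j\le p/4$;
\item[(c)] $c\sqrt p\le d_n\le\tau\le C\sqrt p$, and (a) holds for $\tilde X$ with another constant;
\item[(d)] the constraints \eqref{sdp} can be met with $A\le C$.
\end{itemize}
\end{lemma}

If $\norm{x}_1\le5\norm{x_S}_1$ with $|S|\le s$, then $\norm{x}_\omega\le5\psi\norm{x}_2$. Part (c) therefore gives $\norm{\tilde Xx}_2\ge c\sqrt n\norm{x}_2$ for such $x$, which implies the compatibility condition (A3) of CBM. They verify it in two special settings and expect it to hold widely. It holds for every $\Sigma\in\mathcal S$ as soon as $s\log(ep/s)\le cn$.

\subsection{Computational limits and the performance of the Trim transform}

Theorem \ref{poly} has the term $\sqrt s\,t_1$ where Theorem \ref{main} has at most $t_1$. This loss is unavoidable under the following standard hypothesis.
\begin{itemize}
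\item[\textbf{(PC)}] Plant a clique on $k$ random vertices of the random graph $G(N,1/2)$, where $N\to\infty$ and $\log k/\log N$ tends to a limit in $(0,1/2)$. Then every randomized polynomial-time algorithm finds the clique with probability tending to zero.
\end{itemize}
As is customary, we treat Gaussian sampling and real matrix computations as exact. See Ma and Wu (2015) for the passage to finite precision.

\begin{theorem}\label{hard}
Fix $0<\alpha<\gamma<1/2$ and an integer $m\ge2$. Let $s=\lceil n^\alpha\rceil$, $t=n^{-\gamma}$, $p=n^m$, $\sigma=1$ and
\[
K=\big\{b:\ \norm{b}_1\le t\sqrt n,\ \ \norm{b}_\infty\le tn^{3/2}/(ps)\big\}.
\]
Then $\Risk(K)\le C\sqrt{\log p}\,(\sqrt{s/n}+t)$. Under (PC), no polynomial-time estimator satisfies
\[
\P\big(\norm{\hat\beta-\beta}_2>t\sqrt s/\log^3n\big)\le1/4
\]
for all large $n$ and all the distributions in the definition of $\Risk(K)$.
\end{theorem}

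For $\alpha$ and $\gamma$ close to $1/3$, the two rates are about $n^{-1/3}$ and $n^{-1/6}$. By Theorem \ref{poly}, $\bT$ is optimal on this class among polynomial-time estimators, up to logarithms.

\begin{corollary}\label{balls}
Fix $1<r\le\infty$ and let $K$ be the $\ell_r$-ball of radius $\rho$. Under (D), w.h.p.\ and with constants that also depend on $r$,
\[
\Risk_2(K\mid X)\asymp\sigma\psi+\rho\big(1+p^{1-1/r}/\sqrt n\big).
\]
\begin{itemize}
\item[(i)] Let $r\ge2$, $s\log p\le n$ and $\log(p/s)\asymp\log p$. Then the Lasso after the Trim transform attains this rate for a suitable $\lambda$.
\item[(ii)] Let $r<2$ and assume (PC). Then $s$, $p$ and $\rho$ can be chosen as powers of $n$ so that every polynomial-time estimator misses this rate by a power of $n$, in the worst case over $\Sigma\in\mathcal S$.
\end{itemize}
\end{corollary}

\section{Discussion}

Two features of a perturbation determine its cost. Its largest entries limit what can be identified, and its sorted $\ell_1$-norm limits what can be estimated from $n$ observations. The Euclidean norm describes this cost correctly only for perturbations that are spread over a fixed fraction of the predictors. In that case the Trim transform is optimal. For more localized confounders a balancing step is needed, and what matters is the number of predictors they affect.

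Some questions remain open. We do not know the exact logarithmic factor in Theorem \ref{iid}, or the unconditional rate when $p$ is within a polylogarithmic factor of $n$. We have not determined the best polynomial-time rate for every symmetric class. The proofs use a Gaussian component in the design, and the estimators need an upper bound on $s$. Finally, the results are theoretical, and we have not studied the practical performance of the program \eqref{sdp}.

\appendix
\section{Appendix}

\subsection{Properties of the design}

\begin{proof}[Proof of Lemma \ref{design}]
We condition on $M$ and assume $\max_j\norm{M_j}_2\le2\sqrt n$. The bound on $\norm{X_j}_2$ follows from Gaussian concentration and $\log p\le c_0^2n$.

\emph{(a)} Let $T=\{x:\norm{x}_2=1,\norm{x}_\omega\le\eta\}$, with $\eta\le1$ to be chosen. By homogeneity it suffices to show that $\min_T\norm{Xx}_2\ge\kappa\sqrt n/4$, and we may assume that $T$ is not empty. Gordon's (1988) min-max inequality allows an arbitrary deterministic shift. For independent standard Gaussian vectors $g\in\R^n$ and $h\in\R^p$, it gives
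\[
\E\min_{x\in T}\max_{\norm{y}_2=1}y^T(M+\kappa G)x\ \ge\ \E\min_{x\in T}\max_{\norm{y}_2=1}\{y^TMx+\kappa g^Ty+\kappa h^Tx\}.
\]
Take $y=g/\norm{g}_2$ and put $\zeta=\kappa h+M^Tg/\norm{g}_2$. The right side is then at least $\frac34\kappa\sqrt n-\E\max_T|\zeta^Tx|$.

Since $g/\norm{g}_2$ is uniform on the sphere, $\E e^{u\zeta_j}\le e^{5u^2/2}$ for all $u$. Hence $Q=p^{-1}\sum_je^{\zeta_j^2/20}\ge1$ has mean at most $\sqrt2$, and
\[
\zeta_j^{*2}\le20\log(Qp/j)\le20\,Q\log(ep/j).
\]
For $x\in T$, use $\sqrt u\le\eta^{-1/2}+\eta^{1/2}u$, the bound $\sum_{j\le n}\log^2(n/j)\le2n$ and $\norm{x}_1\le\eta\sqrt n$ to get
\[
\sum_jx_j^*\sqrt{\log(ep/j)}\le\eta\sqrt n+\sum_{j\le n}x_j^*\sqrt{\log(n/j)}
\le\eta\sqrt n+\eta^{-1/2}\norm{x}_1+\sqrt{2\eta n}\le4\sqrt{\eta n}.
\]
So $\E\max_T|\zeta^Tx|\le22\sqrt{\eta n}$. For $\eta=(\kappa/88)^2$ we obtain $\E\min_T\norm{Xx}_2\ge\kappa\sqrt n/2$. The minimum is a $\kappa$-Lipschitz function of $G$, so it exceeds $\kappa\sqrt n/4$ with probability at least $1-e^{-n/32}$.

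\emph{(b)} This is a version of the quotient property of Gaussian matrices (Wojtaszczyk, 2010). Fix $j\le p/4$ and put $J=j\vee n$, $u=p/J\ge2$ and $h=c'\kappa\sqrt{\log(eu)}=c'\kappa\sqrt n\,\omega_j$. Suppose that some unit vector $z$ has $(X^Tz)_j^*\le h$. Then there is a set $I$ of $j-1$ indices such that the polytope
\[
\{z:\ |X_l^Tz|\le h\text{ for all }l\notin I\}
\]
contains a unit vector. Almost surely any $n$ columns of $X$ are linearly independent, so the polytope is bounded and has a vertex of norm at least $1$. That vertex solves $X_l^Tz=\pm h$ for $l$ in some set $I'$ of $n$ indices.

There are at most $(eu)^{3J}$ choices of $I$, $I'$ and the signs. Fix one and condition on the columns in $I'$, which determine the vertex. At least $p/4$ other constraints remain, and they are independent. If the vertex has norm at least $1$, each holds with probability at most $\pi(u)=\P(|N(0,1)|\le c'\sqrt{\log(eu)})$.

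For a small absolute constant $c'\le1$ we have $\frac u4\log(1/\pi(u))\ge4\log(eu)$ for all $u\ge2$. Indeed, $\log(1/\pi(u))\ge1-\pi(u)\ge u^{-3/4}$ for large $u$, and on any bounded range $\pi(u)\to0$ uniformly as $c'\to0$. The failure probability for this $j$ is therefore at most $(eu)^{3J}\pi(u)^{p/4}\le e^{-J}$. The sum over $j$ is at most $(n+1)e^{-n}$.

\emph{(c)} Part (b) with $j=\lfloor p/4\rfloor$ gives $d_n\ge c\sqrt p$. Also $\lfloor n/2\rfloor\tau^2\le\norm{X}_F^2\le16np$. Given $x$, let $w=V\mathrm{diag}(1-\tilde d_i/d_i)V^Tx$. Then $X(x-w)=\tilde Xx$. Only directions with $\tilde d_i=\tau$ contribute to $w$, so $\norm{w}_2\le\norm{\tilde Xx}_2/\tau$. By \eqref{compare}, both $\norm{w}_2$ and $\norm{w}_\omega$ are at most $Cn^{-1/2}\norm{\tilde Xx}_2$. Now apply (a) to $x-w$ and use the triangle inequality.

\emph{(d)} Let $m=\lceil n/2\rceil$, and let $P$ project onto the $m$ left singular vectors of $M$ with the smallest singular values. Then $\norm{PM}_{\rm op}^2\le2\norm{M}_F^2/n\le8p$, so $\norm{PX}_{\rm op}\le C\sqrt p$ w.h.p. Take $Z=PG/(\kappa m)$ and let $R_0=G^TPG/m-I$. We have
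\[
Z^TX-I=R_0+G^TPM/(\kappa m).
\]
By Bernstein's inequality and the Gaussian tail bound, all entries of both terms are at most $C\mu$ w.h.p. Finally, $F^{-2}\preceq I+XX^T/\tau^2$ gives $PF^{-2}P\preceq CP$, and hence $nZ^TF^{-2}Z\preceq C(I+R_0)$.
\end{proof}

\subsection{Proofs of the minimax bounds}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Lemma \ref{design}.

\emph{Upper bound.} The right side of (a) is the support function of the compact convex set
\[
\{X^Tz+e:\ \sqrt n\norm{z}_2\le C_1,\ \norm{e}_\omega^\circ\le C_1\}.
\]
So (a) says that this set contains the unit ball. Hence, for all $v\in\mathcal V$ and $x\in\R^p$,
\begin{equation}\label{weights}
\norm{z_v}_2\le C_1/\sqrt n,\qquad|z_v^TXx-v^Tx|\le C_1\norm{x}_\omega .
\end{equation}
The weights depend only on $X$, and $\log(2p|\mathcal V|)\le Cn\psi^2$. Therefore $\max_v|z_v^T\epsilon|\le C\sigma\psi$ with conditional probability at least $1-1/p$. The rest of the argument is deterministic.

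Let $b^{\rm top}$ keep the $s$ largest entries of $b$, and put $x_0=\beta+b^{\rm top}$. Let $L$ denote the objective in \eqref{bal}. By \eqref{weights} applied to $b-b^{\rm top}$,
\[
L(x_0)\le2\sqrt s\,b_s^*+C_1\norm{b}_\omega+C\sigma\psi .
\]
The vector $\Delta=\bB-x_0$ is $4s$-sparse, so $\norm{\Delta}_\omega\le2\psi\norm{\Delta}_2$. Since $L(\bB)\le L(x_0)$,
\[
\tfrac12\norm{\Delta}_2\le\max_{v\in\mathcal V}v^T\Delta\le\max_{v\in\mathcal V}|z_v^TX\Delta|+C_1\norm{\Delta}_\omega\le2L(x_0)+2C_1\psi\norm{\Delta}_2 .
\]
For $c_0\le1/(8C_1)$ this gives $\norm{\Delta}_2\le8L(x_0)$. Now use $\norm{\bB-\beta}_a\le\norm{b}_{s,a}+(4s)^{1/a-1/2}\norm{\Delta}_2$ and $s^{1/a}b_s^*\le\norm{b}_{s,a}$. This proves (i) and the upper bound in (ii).

\emph{Lower bound.} We treat the three terms separately. If two parameters give the same law of $Y$, then $\Risk_a(K\mid X)$ is at least half the distance between their sparse parts. Fix $b\in K$.

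By convexity and sign invariance, $0$ and $b^{\rm top}$ lie in $K$. The parameters $(b^{\rm top},0)$ and $(0,b^{\rm top})$ give the bound $\norm{b}_{s,a}/2$.

Next, by symmetry of $K$ and part (b) of the lemma, every $z\in\R^n$ satisfies
\[
\max_{b'\in K}z^TXb'\ge\sum_jb_j^*(X^Tz)_j^*\ge c_1\sqrt n\norm{z}_2\sum_{j\le p/4}\omega_jb_j^*\ge\frac{c_1}8\sqrt n\,\norm{b}_\omega\norm{z}_2 .
\]
Thus $XK$ contains the Euclidean ball of radius $c_1\sqrt n\norm{b}_\omega/8$. By averaging over signs, there is $x\in\{\pm1\}^s\times\{0\}^{p-s}$ with $\norm{Xx}_2\le4\sqrt{ns}$. For $\beta=c_1\norm{b}_\omega\,x/(32\sqrt s)$ we then have $X\beta=Xb'$ for some $b'\in K$. The parameters $(\beta,0)$ and $(0,b')$ give the bound $cs^{1/a-1/2}\norm{b}_\omega$.

The last term follows from the usual argument, with $b=0$ and noise variance $\sigma^2$. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. Independently in each block, put the value $\pm h$ at a random position with a random sign, where $h=c'\sigma\sqrt{\log m/n}$. The mutual information between $\beta$ and $Y$ is at most $\E\norm{X\beta}_2^2/(2\sigma^2)\le8c'^2s\log m$.

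An estimate within $\ell_a$-distance less than $hs^{1/a}/4$ of $\beta$ has error below $h/2$ in more than half of the blocks, and it identifies $\beta$ on those blocks. So a ball of this radius has prior mass at most $2^s(2m)^{-s/2}\le m^{-s/4}$. By Fano's inequality, the probability of success is at most $(8c'^2s\log m+\log2)/(\frac s4\log m)$. This is at most $1/2$ when $c'$ and $c_0$ are small, and we obtain the bound $cs^{1/a-1/2}\sigma\psi$.
\end{proof}

The two remaining lower bounds use a device that spreads a coefficient vector over many predictors.

\begin{lemma}\label{spread}
Let $(Y,W,H)\in\R\times\R^{p_1}\times\R^{p_2}$ be centered Gaussian, with $p_1+p_2\le p$. Suppose that the covariance matrix of $(W,H)$ is $\succeq I/2$ and has diagonal at most $2$, and that $\E[Y\mid W,H]=W^T\phi+H^T\vartheta$. From $(W,H)$ and independent noise, without knowing the law, one can generate a Gaussian vector $X\in\R^p$ with covariance in $\mathcal S$ such that
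\[
\E[Y\mid X]=X^T(\beta+b),\quad\beta=(2\phi,0),\quad\norm{b}_1=2\norm{\vartheta}_1,\quad\norm{b}_\infty\le\frac{4(p_1+p_2)}{p}\norm{\vartheta}_\infty .
\]
\end{lemma}

\begin{proof}
Let $g=\lfloor p/(p_1+p_2)\rfloor$. The first predictors are $W/2$. For each $l\le p_2$, add the $g$ predictors $(H_l+e_{li}-\bar e_l)/2$, where $e_{l1},\dots,e_{lg}$ are independent standard normal variables with average $\bar e_l$. Fill up with independent standard normal predictors.

The average of group $l$ is $H_l/2$, and the contrasts within groups are independent of $(Y,W,H)$. So $b$ equals $2\vartheta_l/g$ on group $l$. All variances are at most $1$. A linear combination with coefficients $x$ on $W/2$ and $y_l$ on group $l$ has variance at least
\[
\tfrac18\norm{x}_2^2+\sum_l\big(\tfrac18g^2\bar y_l^2+\tfrac14\norm{y_l-\bar y_l\mathbf 1}_2^2\big).
\]
Hence the covariance of $X$ is $\succeq I/8\succeq\kappa^2I$.
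\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}]
The upper bound follows from Theorem \ref{main}(i). The first two terms of the lower bound follow as above, because those parameters did not depend on $X$. For the third term we link $Y$ to one predictor through a chain of weak factors, and show that the sign of the link cannot be detected.

\emph{Step 1: the chain.} Let $m=\lceil\log n\rceil$, $\Lambda=2m(m+1)$ and $D=\lceil C_2\Lambda^2n\rceil$, where $C_2$ is a large absolute constant. Draw parameters $v_1,\dots,v_m$ independently from $N(0,\Lambda I_D/D)$. Given these, one observation is
\[
Y=\rho\,\xi_0,\qquad H_k=(\xi_{k-1}-\xi_k)v_k+E_k\quad(1\le k\le m),\qquad W=\pm(\xi_m+\zeta),
\]
where $\xi_0,\dots,\xi_m,\zeta\in\R$ and $E_k\in\R^D$ are independent and standard normal. The sign of $W$ is the same for all observations, and its two values are our two hypotheses.

W.h.p.\ $\norm{v_k}_2^2\ge m(m+1)$ and $\norm{v_k}_\infty\le C\sqrt{\Lambda\log n/D}$ for all $k$. Fix such vectors. The covariance of $(W,H)$ is then $\succeq I$, with diagonal at most $2$.

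The average $\bar\xi$ of $\xi_0,\dots,\xi_m$ is independent of $(H,\xi_k-\bar\xi)$, so $\Var(\xi_k\mid H)\ge1/(m+1)$. The statistic $\sum_kv_k^TH_k/\norm{v_k}_2^2$ shows that $\Var(\xi_0-\xi_m\mid H)\le1/(m+1)$. Hence $\Cov(\xi_0,\xi_m\mid H)\ge1/(2m+2)$. The coefficient $\phi$ of $W$ therefore has the sign of the hypothesis, and
\[
|\phi|=\frac{\rho\,\Cov(\xi_0,\xi_m\mid H)}{1+\Var(\xi_m\mid H)}\ge\frac{\rho}{4(m+1)} .
\]
The coefficient of $H_k$ is parallel to $v_k$ and has norm at most $\rho$. So $\norm{\vartheta}_\infty\le C\rho\sqrt{\log n/D}$. Lemma \ref{spread} applies because $1+mD\le p$, and it gives $\norm{b}_\infty\le C\rho\sqrt n\,(\log n)^{7/2}/p$.

Let $R_K=\sup_K\norm{b}_1$. Averaging over permutations shows that $K$ contains the cube $[-R_K/p,R_K/p]^p$. With $\rho=cR_K/(\sqrt n\log^{7/2}n)$ we obtain $b\in K$, a noise level at most $\rho\le\sigma$, and $|\beta_1|\ge cR_K/(\sqrt n\log^5n)$. An estimator with smaller error would determine the sign with probability at least $3/4-o(1)$. It remains to show that the two mixture laws of $n$ observations have total variation distance $o(1)$.

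\emph{Step 2: the likelihood is nearly flat.} From now on $\xi_k\in\R^n$ and $H_k\in\R^{n\times D}$ collect the $n$ observations. It suffices to compare the laws of $(\xi_0,\xi_m,H)$ and $(\xi_0,-\xi_m,H)$. At a cost of $o(1)$, we condition all $\xi_k$ to lie in the centered ball $\mathcal B$ of radius $2\sqrt n$.

Integrate out $v_k$. Given $\eta=\xi_{k-1}-\xi_k$, the columns of $H_k$ are i.i.d.\ $N(0,I+uu^T)$ with $u=\sqrt{\Lambda/D}\,\eta$. Put $S_k=H_kH_k^T/D-I$ and $f(x)=x/(1+x)-\log(1+x)$. The log-density of $H_k$ with respect to the standard Gaussian law is
\[
L_k(\eta)=\frac D2\Big\{f(\norm{u}_2^2)+\frac{u^TS_ku}{1+\norm{u}_2^2}\Big\}.
\]
On $2\mathcal B$ we have $\norm{u}_2^2\le16/(C_2\Lambda)\le1$. By concentration of sample covariance matrices, w.h.p.\ $\norm{S_k}_{\rm op}\le C/(\sqrt{C_2}\Lambda)$ for all $k$, with an absolute constant $C$. Fix such an $H$.

Since $|f'(x)|\le x$ and $|f''(x)|\le1$, the Hessian in $u$ of the expression in braces has norm at most $6\norm{u}_2^2+C\norm{S_k}_{\rm op}$. The Hessian of $L_k$ in $\eta$ is $\Lambda/2$ times that matrix. For $C_2$ large enough, therefore,
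\begin{equation}\label{flat}
\norm{\nabla^2L_k}_{\rm op}\le1/8\quad\text{on }2\mathcal B .
\end{equation}

\emph{Step 3: decay of correlations.} For $y,x\in\mathcal B$ define $\Phi_1(y,x)=L_1(y-x)$ and
\[
\Phi_{k+1}(y,x)=\log\int_{\mathcal B}\exp\big\{\Phi_k(y,z)-\tfrac12\norm{z}_2^2+L_{k+1}(z-x)\big\}\,dz .
\]
The density of $(\xi_0,\xi_m,H)$ at $(y,x,H)$, with respect to the standard Gaussian law, is proportional to $e^{\Phi_m(y,x)}$. We claim that on $\mathcal B\times\mathcal B$
\begin{equation}\label{decay}
\nabla^2_{xx}\Phi_k\preceq I/4,\qquad\norm{\nabla^2_{yx}\Phi_k}_{\rm op}\le4^{-k}.
\end{equation}
For $k=1$ this follows from \eqref{flat}. If it holds for $k$, then the exponent in the integral has Hessian $\preceq-I/2$ in $z$ on the convex set $\mathcal B$. By the inequality of Brascamp and Lieb (1976), the corresponding probability measure satisfies $|\Cov(g_1,g_2)|\le2\,\mathrm{Lip}(g_1)\mathrm{Lip}(g_2)$ for Lipschitz functions $g_1,g_2$. Differentiation under the integral gives, under that measure,
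\[
\nabla^2_{xx}\Phi_{k+1}=\E\nabla^2L_{k+1}+\Cov(\nabla L_{k+1}),\qquad
\nabla^2_{yx}\Phi_{k+1}=-\Cov(\nabla_y\Phi_k,\nabla L_{k+1}).
\]
The first matrix is $\preceq(1/8+2/64)I$. The second has norm at most $2\cdot4^{-k}/8$. This proves \eqref{decay}.

Every $L_k$ is even, so $\Phi_m(0,x)=\Phi_m(0,-x)$. Integrating the mixed derivative now gives
\[
|\Phi_m(y,x)-\Phi_m(y,-x)|\le2\norm{y}_2\norm{x}_2\,4^{-m}\le8n\,4^{-m}\to0 .
\]
The ratio of the two densities thus tends to one, uniformly on a set of probability $1-o(1)$.
\end{proof}

\subsection{Proofs for the balanced Trim estimator and the confounding model}

\begin{proof}[Proof of Theorem \ref{poly}]
Work on the event of Lemma \ref{design}. If $s\mu\le1$, then \eqref{sdp} with $A\le C$ implies, for every $s$-sparse unit vector $v$,
\begin{equation}\label{cert}
n\norm{Zv}_2^2\le n\norm{F^{-1}Zv}_2^2\le A+A\mu\norm{v}_1^2\le C .
\end{equation}
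The matrices $F$ and $Z$ depend only on $X$. So w.h.p.\ $\frac2n\norm{X^TF^2\epsilon}_\infty\le\lambda/2$ and $\norm{Z^T\epsilon}_\infty\le C\sigma\mu$. The rest is deterministic.

Let $\Delta=\hat\theta-\beta-b'$ and $P=n^{-1/2}\norm{\tilde X\Delta}_2$. By part (c) of the lemma, $n^{-1/2}\norm{\tilde Xb''}_2\le Ct_2$. Compare the objective in \eqref{lasso} at $\hat\theta$ and at $\beta+b'$, and use
\[
\norm{\beta+b'}_1-\norm{\hat\theta}_1\le2\sqrt s\norm{\Delta}_2-\norm{\Delta}_1+2\norm{b'}_1 .
\]
This yields
\[
\tfrac12P^2+\tfrac\lambda2\norm{\Delta}_1\le Ct_2^2+2\lambda\norm{b'}_1+2\lambda\sqrt s\norm{\Delta}_2 .
\]
By (c) again, $\norm{\Delta}_2\le C(P+\omega_1\norm{\Delta}_1)$. As $\sqrt s\,\omega_1\le c_0$, we can absorb terms into the left side and get
\[
P^2+\sigma\mu\norm{\Delta}_1\le CB^2,\qquad B=\max\{\sigma\sqrt s\,\mu,\ \sqrt{\sigma t_1},\ t_2\}\le\sigma .
\]
Since $\omega_1\le\mu$, it follows that $\norm{\Delta}_2\le CB$. This proves the claim about $\hat\theta$.

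Put $B'=\sigma\sqrt s\,\mu+\min\{\sqrt s\,t_1,\sqrt{\sigma t_1}\}+t_2$. We show that $\norm{\check\theta-\beta-b'}_{s,2}\le CB'$. If $s\mu>1$, then $\check\theta=\hat\theta$ and $\sqrt{\sigma t_1}\le\sigma\sqrt s\,\mu+\sqrt s\,t_1$. So $B\le B'$, and we are done. If $s\mu\le1$, write
\[
\check\theta-\beta-b'=(I-Z^TX)\Delta+Z^TXb''+Z^T\epsilon ,
\]
and let $v$ be an $s$-sparse unit vector. By \eqref{cert}, $|v^TZ^TXx|\le Cn^{-1/2}\norm{\tilde Xx}_2$ for every $x$. The last two terms therefore contribute at most $C(t_2+\sigma\sqrt s\,\mu)$. For the first term, this bound and the first constraint in \eqref{sdp} give
\[
|v^T(I-Z^TX)\Delta|\le C\min\{\norm{\Delta}_2+P,\ \sqrt s\,\mu\norm{\Delta}_1\}\le C\min\{B,\ \sqrt s\,B^2/\sigma\}.
\]
If $B=\sqrt{\sigma t_1}$, the last minimum equals $\min\{\sqrt{\sigma t_1},\sqrt s\,t_1\}$. Otherwise $B\le B'$. In both cases it is at most $B'$.

Finally, let $J$ be the union of the supports of $\beta$ and $\bT$. The vector $\bT$ is a best $s$-sparse approximation of $\check\theta_J$. Hence
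\[
\norm{\bT-\beta}_2\le2\norm{\check\theta_J-\beta}_2\le2\sqrt2\,\norm{\check\theta-\beta}_{s,2}\le C(B'+\norm{b'}_{s,2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
Let $b'=w$ and $b''=-X^T(XX^T)^{-1}Ew$. By \eqref{proxy}, model \eqref{pert} holds with $b=b'+b''$ and $\epsilon=\nu$. This $b$ is random, which is allowed because Theorems \ref{main}(i) and \ref{poly} hold for all $b$ simultaneously. Since $d_n\ge c\sqrt p$,
\[
t_2=\sqrt{p/n}\,\norm{b''}_2\le Cn^{-1/2}\norm{Ew}_2=O_p(\norm{w}_2).
\]
Part (i) follows from Theorem \ref{main}(i) and \eqref{compare}. For (ii), let $w$ be the shortest solution of $\Gamma w=\delta$ supported on $T$. Then $\norm{w}_2=O(\sigma/\sqrt k)$ and $\norm{w}_1=O(\sigma)$, so Theorem \ref{poly} applies with $t_1=O(\sigma\mu)$.

For (iii), take $q=1$, $\Sigma_E=I$, $\Gamma=\mathbf 1_T^T$ with $1\notin T$, and $Y=H+\nu$ with $\sigma_\nu=1$. Thus $\beta=0$. Let $h=1/(4\sqrt k)$ and rotate:
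\[
H'=\frac{H+hE_1}{\sqrt{1+h^2}},\qquad E_1^\circ=\frac{E_1-hH}{\sqrt{1+h^2}} .
\]
Then $Y=-hX_1+\sqrt{1+h^2}\,H'+\nu$. This is a confounding model with confounder $H'$, coefficient $\beta'=-he_1$ and loadings $(1+h^2)^{-1/2}$ on $T$. A row of its unconfounded design equals $I+A$ times the corresponding row of $(E_1^\circ,E_2,\dots,E_p)$. Only the first column of $A$ is nonzero, and $\norm{A}_{\rm op}\le h^2+h\sqrt k\le5/16$. After halving $X$, both models satisfy the assumptions, and the two coefficient vectors are $2h$ apart.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
Let $\mathcal F=(X_1,\dots,X_n,H,\nu)$. Write $XX^T=A+W$, where $A=\sum_{j\le n}X_jX_j^T$. The matrix $W$ is Wishart with $p'=p-n$ degrees of freedom and is independent of $\mathcal F$. Because $p'/n^3\to\infty$, its law is within total variation $o(1)$ of the law of $p'I+\sqrt{p'}\,\mathrm{GOE}$ (Jiang and Li, 2015; Bubeck et al., 2016). A shift by $A$ changes the latter law by $O(\norm{A}_F/\sqrt{p'})$, and $\norm{A}_F\le\mathrm{tr}A=O_p(n^2)=o_p(\sqrt p)$. So, up to an error $o(1)$ in total variation, $(U,d)$ is independent of $\mathcal F$.

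Let $\pi_i\propto(\tilde d_i/d_i)^2$ with $\sum_i\pi_i=1$, and put $Q=\sum_i\pi_i(U_i^TX_1)\,U_i^T(\nu-H)$. Under independence, $Q$ has mean $-1$ and variance at most $5$. By Cantelli's inequality, $\P(Q\le-1/2)\ge1/21-o(1)$.

Also $\max_{i,j}(U_i^TX_j)^2\le C\log p$ w.h.p. For $j\le n$ this follows from the same approximate independence. For $j>n$, a rotation of the last $p'$ columns preserves the law of $X$ and leaves $U$ unchanged. So $(U_i^TX_j)_{j>n}$ has a uniformly distributed direction, and its norm is at most $2\sqrt p$ w.h.p.

If $\hat\theta_1\le0$, the error is at least $1$. Otherwise the optimality condition for the first coordinate gives $X_1^TF^2(Y-X\hat\theta)\ge0$. Dividing by $\mathrm{tr}F^2$, we get $0\le Q+C\log p\,\norm{\hat\theta-\beta}_1$.
\end{proof}

\subsection{Proofs of the computational results}

\begin{proof}[Proof of Theorem \ref{hard}]
On $K$ we have $\norm{b}_{s,2}\le t$ and $\norm{b}_\omega\le t\sqrt{\log p}$. So the upper bound follows from Theorem \ref{main}(i). Suppose that an estimator as in the statement exists.

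Let $k=\lceil nt\rceil$ and $N=\lceil2nk/s\rceil$. Then $n\ll N\le p$, and
\[
\frac{\log k}{\log N}\to\frac{1-\gamma}{2-\gamma-\alpha}<\frac12 .
\]
Take a planted clique instance with these parameters. Let $S$ be the part of the clique among the first $n$ vertices and $T$ the remaining part. W.h.p.\ $s/4\le|S|\le s$ and $|T|\sim k$. We condition on such $S$ and $T$. The adjacency matrix between the first $n$ vertices and the others equals $1$ on $S\times T$, and its other entries are independent fair bits.

\emph{Gaussianization.} Let $\theta=1/\log n$ and let $\varphi_\theta$ be the $N(\theta,1)$ density. Replace each $1$ by a draw from $\varphi_\theta$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, using rejection sampling from $\varphi_0$. The negative part of $2\varphi_0-\varphi_\theta$ has mass at most $\P(N(\theta,1)>\theta^{-1}\log2)\le e^{-c\log^2n}$. Up to total variation $o(1)$, the resulting matrix $B\in\R^{n\times(N-n)}$ is therefore $\theta\mathbf 1_S\mathbf 1_T^T$ plus a standard Gaussian matrix.

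\emph{Construction of a sample.} Draw standard Gaussian matrices $W\in\R^{n\times n}$ and $G'\in\R^{n\times(N-n)}$. W.h.p.\ $Q=W/(3\sqrt n)$ has operator norm at most $1$. Put
\[
H=QB+(I-QQ^T)^{1/2}G' .
\]
Given $W$, the matrix $H$ equals $hW\mathbf 1_S\mathbf 1_T^T$ plus a standard Gaussian matrix, where $h=\theta/(3\sqrt n)$. So, up to total variation $o(1)$, the rows of $(W,H)$ are i.i.d.\ Gaussian. Their covariance matrix is $I+o(1)$ in operator norm, because $h^2sk\to0$.

Fix $i\in S$ and take $Y=W_i$ as the response. Completing the square in the joint density gives
\[
\E[W_i\mid W_{-i},H]=\frac{1}{1+h^2|T|}\Big(h\sum_{l\in T}H_l-h^2|T|\sum_{j\in S\setminus\{i\}}W_j\Big).
\]
Apply Lemma \ref{spread} to $(W_i,W_{-i},H)$. The noise level is at most $1$. We have $\norm{b}_1\le2hk$ and $\norm{b}_\infty\le4hN/p$, so $b\in K$ for large $n$. The vector $\beta$ is supported on $S\setminus\{i\}$, and its entries there are of exact order $t/\log^2n$.

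\emph{Recovery of the clique.} Run the estimator. Among the first $n$ vertices other than $i$, let $\hat S$ consist of those with $|\hat\beta_j|\ge t/\log^{5/2}n$. With probability at least $3/4-o(1)$, the sets $\hat S$ and $S$ differ in $O(s/\log n)$ elements.

By Hoeffding's inequality, w.h.p.\ no vertex outside the clique is adjacent to more than $2/3$ of $S$, or to all of $T$. In that case $T$ consists of those of the last $N-n$ vertices that are adjacent to at least $3/4$ of $\hat S$. The set $S$ then consists of the common neighbors of $T$ among the first $n$ vertices.

We do not know an element $i$ of $S$, so we try all $i\le n$ and output a result that is a $k$-clique. W.h.p.\ the planted clique is the only one. This contradicts (PC).
\end{proof}

\begin{proof}[Proof of Corollary \ref{balls}]
Let $1/r+1/r'=1$. On the ball,
\[
\sup\norm{b}_\omega=\rho\norm{\omega}_{r'}\asymp t_*,\qquad t_*=\rho\,p^{1/r'}/\sqrt n,
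\]
because $\int_0^1\log^{r'/2}(e/u)\,du<\infty$. Also $\sup\norm{b}_{s,2}=\rho s^{(1/2-1/r)_+}$, which lies between $\rho$ and $\rho+t_*$. Theorem \ref{main} gives the rate.

For $r\ge2$ we have $\sqrt{p/n}\norm{b}_2\le t_*$ on the ball. Part (i) follows from Theorem \ref{poly} with $b'=0$ and with $\sigma\vee t_*$ as the bound on the noise level.

For $r<2$, choose $\alpha<\gamma<1/2$ such that $(1-\alpha)/r'<\alpha/2$. This is possible because $r'>2$. Choose $m\ge r'/2$, so that $\rho\le t_*$. By interpolation between $\ell_1$ and $\ell_\infty$, the class of Theorem \ref{hard} lies in the $\ell_r$-ball of radius $\rho=t\sqrt n\,(n/(ps))^{1/r'}$. The rate for this ball is of order
\[
\sqrt{s\log p/n}+t\,(n/s)^{1/r'} .
\]
Both terms are smaller than $t\sqrt s/\log^3n$ by a power of $n$. This proves (ii).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

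T.~B. Armstrong, M.~Koles\'ar and S.~Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Q.~Berthet and P.~Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~J. Cand\`es (2015). SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.} 9.

H.~J. Brascamp and E.~H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

M.~Brennan and G.~Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

S.~Bubeck, J.~Ding, R.~Eldan and M.~Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.

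T.~T. Cai and Z.~Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

D.~\'Cevid, P.~B\"uhlmann and N.~Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21. arXiv:1811.05352.

V.~Chernozhukov, C.~Hansen and Y.~Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.} 45.

A.~d'Aspremont, L.~El Ghaoui, M.~I. Jordan and G.~R.~G. Lanckriet (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.

D.~L. Donoho (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Y.~Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317.

Z.~Guo, D.~\'Cevid and P.~B\"uhlmann (2022). Doubly debiased Lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} 50.

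A.~Javanmard and A.~Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

T.~Jiang and D.~Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28.

A.~Juditsky and A.~Nemirovski (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.

W.~Kong and G.~Valiant (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.

Z.~Ma and Y.~Wu (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.

A.~Nava, P.~B\"uhlmann and F.~Sigrist (2026). Spectrally deconfounded gradient boosting. arXiv:2607.09371.

M.~Neykov (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

C.~Scheidegger, Z.~Guo and P.~B\"uhlmann (2023). Spectral deconfounding for high-dimensional sparse additive models. arXiv:2312.02860.

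N.~Verzelen and E.~Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Y.~Wang and R.~Shah (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

P.~Wojtaszczyk (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10.

J.~Xie and D.~Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

C.-H. Zhang and S.~S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

\endgroup
\end{document}
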